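# Mixed Regression with Conditionally Centered Noise: Minimax Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed linear regression under the assumption usually made for ordinary regression: given the covariate and the label, the noise is centered and sub-Gaussian, and its law is otherwise arbitrary. For two balanced components and Gaussian covariates, we find the minimax error up to numerical constants at every signal-to-noise ratio $s$. Apart from logarithms it is $\sigma(p/n)^{s/(2s+1)}$, the classical nonparametric rate with the signal-to-noise ratio in the role of the smoothness. The same exponent holds for any number of components, once $s$ is defined through the margins of linear separations of the regressors. We also determine the price of efficient computation. For two components and small $s$, the sample complexity of polynomial-time estimation is $p^{(1+o(1))/(4s)}$, where the lower bound holds for statistical query algorithms and low-degree tests.

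## 1 Introduction

In *mixed linear regression*, each response is produced by one of $k$ unknown regressors. The data are $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with
$$
y_i=\langle x_i,\beta_{z_i}\rangle+e_i,\qquad i=1,\dots,n,
$$
and the labels $z_i\in[k]$ are hidden. For $k=2$, Chen, Yi and Caramanis [5] found the minimax rates under two noise models. If the noise is adversarial, with root mean square $\sigma$, the error is of order $\sigma$ however large $n$ is. If the noise is independent of the covariates and labels, the error is about $\sigma\sqrt{p/n}$ at any fixed signal-to-noise ratio (SNR).

The textbook assumption of regression lies between these two. It asks that $\mathbb E[e\mid x,z]=0$, so that each component is a correctly specified regression, and it lets the spread and shape of the noise vary. With one component this freedom costs nothing, since least squares still has error $\sigma\sqrt{p/n}$. We ask what it costs in a mixture.

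**Contributions.** Let $\sigma$ be the sub-Gaussian parameter of the noise and let $L=\log(n/p)$. We take Gaussian covariates and balanced labels.

- For two components, put $s=\|\beta_1-\beta_2\|^2/(4\sigma^2)$. The minimax error is of order
$$
\begin{cases}
\sigma\sqrt{p/n}, & \text{if } s\gtrsim L,\\
\sigma\,(p/n)^{s/(2s+1)}\ \text{ times a logarithmic factor}, & \text{if } 1/L\lesssim s\lesssim L,\\
\sigma/\sqrt L, & \text{if } s\lesssim 1/L.
\end{cases}
$$
We identify the logarithmic factor, and our bounds match up to numerical constants for all $s$ at once. Consistent estimation is always possible, but no fixed SNR gives the parametric rate.

- For $k$ components the exponent is again $s/(2s+1)$. Now $\sigma\sqrt s$ is a geometric quantity that we call the *spanning margin*. The lower bound holds locally, around every configuration of distinct regressors.

- For two components with $s>1/2$, a polynomial-time algorithm attains the minimax rate from $n\gtrsim p$ samples. As $s\to0$, it needs $p^{(1+o(1))/(4s)}$ samples. We prove a computational lower bound with the same leading constant, although $pe^{O(1/s)}$ samples suffice statistically.

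## 2 Related Work and Contributions

Most finite-sample theory since [5] assumes independent Gaussian noise. In that setting EM attains the two-component rates [2, 16], and recent work learns mixtures with many components in polynomial time [3]. Guarantees that allow general dependence, such as the arbitrary-noise bound of [5] and the agnostic analysis of [11], have an error floor that does not decrease with $n$.

The semiparametric literature lets the noise law be unknown but typically keeps it independent of the covariates [12, 17]. Kitamura and Laage [14, Section 3] point out that a conditional mean restriction alone does not identify the model, and they turn to independence restrictions. They also remark that covariates with large support could give identification at infinity. That principle comes from selection models [4, 1], where rates are known to depend on the relative thickness of tails [13]. Our estimators use it. To our knowledge, no minimax rate was known for mixed regression under a conditional mean restriction.

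The closest work in method is that of Diakonikolas, Gao, Kane, Pensia and Xie [7], on a single regression with contaminated responses. They obtain a rate proportional to $1/\sqrt{\log(n/p)}$ by scanning distant half-spaces. They match it using Fano's inequality with conditional laws that agree for typical covariates, and they prove computational lower bounds. Our pilot estimator and the outline of our Fano argument follow theirs. The polynomial rates, the spanning margin and the constant in the computational exponent arise from the mixture and need different constructions.

Our computational lower bound uses the moment-matching framework of [9], in the conditional form behind the generative exponent [6]. Its constant comes from an inequality of Mhaskar and Saff [19]. The algorithm uses tensor unfolding [20] and the extraction of directions from Hermite coefficients [8].

## 3 Main Results

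We give the model and the basic estimation step first, followed by the upper bounds, the lower bounds and the computational results.

### 3.1 Problem Set Up

The triples $(x_i,z_i,e_i)$ are i.i.d. The covariate is $x\sim N(0,I_p)$, and the label is uniform on $[k]$ and independent of $x$. We call the noise *admissible* if, almost surely,
$$
\mathbb E[e^{\lambda e}\mid x,z]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{1}
$$
This implies that the conditional mean is zero and the conditional variance is at most $\sigma^2$. The value $\sigma$ is known. For $\theta=(\beta_1,\dots,\beta_k)$ we use the loss of [5],
$$
\rho(\hat\theta,\theta)=\min_{\pi}\sum_j\|\hat\beta_{\pi(j)}-\beta_j\|,
$$
where $\pi$ ranges over permutations.

The *margin* of a nonempty proper subset $S\subset[k]$ is half the distance between the convex hulls of $\{\beta_j\}_{j\in S}$ and $\{\beta_j\}_{j\notin S}$. The *spanning margin* and the SNR are
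$$
\gamma(\theta)=\max\{\gamma:\ \text{the indicators of the sets of margin}\ge\gamma\text{ span }\mathbb R^k\},\qquad s=\gamma(\theta)^2/\sigma^2 .
$$
For $k=2$ we write $g=(\beta_1+\beta_2)/2$ and $\delta=(\beta_1-\beta_2)/2$, so that $\gamma(\theta)=\|\delta\|$.

The idea is easiest to see for $k=2$ and $\sigma=1$. Let $Q$ be the standard Gaussian tail function. Where $\langle x,\delta\rangle\ge T$, the variable $|y-\langle x,g\rangle|$ has conditional mean $\langle x,\delta\rangle$, up to a bias of order $Q(T)$. Only a fraction $Q(T/\gamma)$ of the sample lies there. Balancing squared bias against variance defines $T=T(\gamma)$ by
$$
Q(T)^2\,Q(T/\gamma)=p/n. \tag{2}
$$

For a region $A\subset\mathbb R^p$, a function $\xi$ of $(x,y)$, and a fresh batch of $n'\asymp n$ samples, define
$$
\operatorname{Reg}(\xi,A)=\frac{\Sigma_A^{-1}}{n'\,\mathbb P(A)}\sum_{i:\,x_i\in A}\xi_ix_i,\qquad \Sigma_A=\mathbb E[xx^\top\mid A].
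$$

> **Algorithm 1** (one refinement step, $k=2$, $\sigma=1$).
>
> Input: $(g_0,\delta_0)$. Set $\gamma_0=\|\delta_0\|$, $T=T(\gamma_0)$, $\tilde y=y-\langle x,g_0\rangle$ and $\xi=|\tilde y|-\langle x,\delta_0\rangle$. Set $T_1^2=T^2-2$, $T_2^2=T^2+4\log T$ and $A_j=\{x:\langle x,\delta_0\rangle\ge T_j\}$.
>
> 1. Let $\delta_1=\delta_0+\operatorname{Reg}(\xi,A_1)$. If $\gamma_0<1$, use the directional version of Reg given in Appendix A.3.
> 2. If $\gamma_0^2\le\sqrt L$, let $g_1=g_0+\operatorname{Reg}(\tilde y,\mathbb R^p)$. Otherwise let $g_1=g_0+\operatorname{Reg}(\xi\operatorname{sign}\tilde y,A_2)$.
>
> Output: $(g_1,\delta_1)$.

**Notation.** Throughout, $N=n/p$ and $L=\log N$. The letter $G$ denotes a standard Gaussian variable and $\varphi$ its density. The norm $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are numerical unless a theorem allows further dependence.

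### 3.2 Two Components

Define
$$
\psi(s)=\frac1{\sqrt L}\left(\frac{pL}{n}\sqrt{1+\frac{L}{1+s}}\right)^{s/(2s+1)} .
$$

**Theorem 1 (Two components).** *Let $k=2$ and $n\ge Cp$. There is an estimator, depending only on the data and $\sigma$, such that for every $\theta$ and every admissible noise,*
$$
\rho(\hat\theta,\theta)\le C\sigma\,\psi(s)
$$
*with probability at least $0.9$.*

We have $\psi(s)\asymp\sqrt{p/n}$ for $s\ge L$, and $\psi(s)\asymp L^{-1/2}$ for $s\le1/L$. For fixed $s>0$,
$$
\psi(s)\asymp_s (p/n)^{\frac{s}{2s+1}}\,L^{\frac{s-1}{4s+2}} .
$$

**Discussion of Assumptions.**

(1) The estimator does not know $s$. It needs neither a separation condition nor a bound on the norms of the regressors.

(2) Condition (1) covers Gaussian noise with any variance function bounded by $\sigma^2$. It also covers any centered noise that, given $(x,z)$, lies in an interval of length $2\sigma$. Some restriction beyond centering is needed. Without it, the term $\langle x,\beta_z-g\rangle$ could be absorbed into the noise of the model $(g,g)$.

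(3) Gaussian covariates and balanced labels are also the setting of the stochastic minimax result in [5]. The change in the rate is therefore due to the noise model alone.

### 3.3 Any Number of Components

**Theorem 2 ($k$ components).** *Fix $k\ge2$ and $R\ge1$, and let constants depend on them. If $n\ge Cp$, there is an estimator with the following property. For every $\theta$ with $\max_j\|\beta_j\|\le R\sigma$ and $\gamma(\theta)\ge\sigma/R$, and every admissible noise,*
$$
\rho(\hat\theta,\theta)\le\sigma L^{C}\,(p/n)^{s/(2s+1)}
$$
*with probability at least $0.9$.*

Distinct regressors have positive spanning margin, as one sees by ordering them along a generic direction. A spanning family must split every pair, so $\gamma(\theta)\le\Delta/2$, where $\Delta$ is the minimum distance between regressors. However, $\Delta$ does not determine the rate. The spanning margin is $\Delta/2$ for collinear regressors, $\sqrt3\,\Delta/4$ for an equilateral triangle, and $\Delta/\sqrt8$ for a square.

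### 3.4 Minimax Lower Bounds

Our lower bounds are local. Let
$$
\Theta(\theta^0,r)=\{\theta:\ \rho(\theta,\theta^0)\le r,\ \gamma(\theta)\ge\gamma(\theta^0)\}.
$$

**Theorem 3 (Lower bound).** *Let $p\ge k\ge2$ and $n\ge Cp$. Let $\theta^0$ be any configuration with SNR $s\ge1/L$. Then*
$$
\inf_{\hat\theta}\ \sup_{\theta\in\Theta(\theta^0,r)}\ \sup_{\text{admissible noise}}\ \mathbb P\big(\rho(\hat\theta,\theta)\ge r/128\big)\ge\tfrac12
$$
*in each of the following cases.*

1. *$k=2$ and $r=c\,\sigma\psi(s)$.*
2. *$k$ is arbitrary and $r=c_k\,\sigma L^{-k}(p/n)^{s/(2s+1)}$.*

When $s<1/L$, the class $\{\gamma(\theta)\ge\sigma\sqrt s\}$ contains the class for SNR $1/L$, and $\psi(s)\asymp\psi(1/L)$. Hence, for $k=2$ and **every** $s>0$, Theorems 1 and 3 show that the minimax error over this class is of order $\sigma\psi(s)$. For general $k$, Theorems 2 and 3 determine the local minimax rate up to a power of $L$.

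### 3.5 Implications for Phase Retrieval

In the Noisy Phase Model of [5], one observes $x_i$ and $|\langle x_i,\beta\rangle+e_i|$. The consistency result there requires symmetric noise that is independent of $x_i$. We can remove both requirements and compute the cost.

**Corollary 1 (Phase retrieval).** *Let $p\ge2$ and $n\ge Cp$. Suppose that $\mathbb E[e^{\lambda e}\mid x]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Over the class $\|\beta\|\ge\sigma\sqrt s$, the minimax error for estimating $\beta$ up to sign is of order $\sigma\psi(s)$.*

For the upper bound, multiply each observation by a random sign, as in [5]. The result has the law of $\varepsilon(\langle x,\beta\rangle+e)$ with an independent sign $\varepsilon$. This is a mixed regression with admissible noise $\varepsilon e$. For the lower bound, apply the proof of Theorem 3 at $\theta^0=(\beta,-\beta)$. The two conditional laws constructed there are mirror images, so $|y|$ follows the Noisy Phase Model.

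### 3.6 Scalability

The estimator of Theorem 1 searches over exponentially many directions. We now ask how many samples make this search unnecessary. Running time counts real arithmetic, eigendecompositions and evaluations of elementary Gaussian integrals. Put
$$
\lambda_l=\max\{\mathbb E[G^2q(G)^2]:\ \deg q\le l,\ \mathbb Eq(G)^2=1\},\qquad l(s)=\min\{l:\ s(\lambda_l-1)>1\}.
$$

**Theorem 4 (Efficient estimation).** *Let $k=2$. Fix $s_0>0$ and $R$, let constants depend on them, and put $l=l(s_0)$. Suppose $n\ge Cp^l\log(2p)$, or only $n\ge Cp$ if $l=1$. There is a polynomial-time algorithm that achieves $\rho(\hat\theta,\theta)\le C\sigma\psi(s)$ with probability at least $0.9$, whenever $s\ge s_0$, $\max_j\|\beta_j\|\le R\sigma$ and the noise is admissible. Moreover,*
$$
l(s_0)=1\ \text{ for } s_0>\tfrac12,\qquad l(s_0)\le\frac{1+o(1)}{4s_0}\ \text{ as } s_0\to0 .
$$

We give the converse in two standard restricted models. The oracle $\mathrm{VSTAT}(n)$ [10] takes a $[0,1]$-valued function of one sample, with mean $\mu$, and returns $\mu$ up to an error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$. The degree-$D$ likelihood ratio [15] is the projection of the $n$-sample likelihood ratio onto polynomials of degree at most $D$.

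**Theorem 5 (Computational lower bound).** *For each $\eta\in(0,1)$ there are $s_\eta,c_\eta>0$ such that the following holds. Fix $0<s\le s_\eta$, put $\gamma=\sigma\sqrt s$, and let $p\to\infty$ with*
$$
n\le p^{(1-\eta)/(4s)} .
$$
*There are models $\mathbb P_u$ with $\theta=(\gamma u,-\gamma u)$, indexed by unit vectors $u$, and a model $\mathbb P_0$ with $\theta=(0,0)$, all with admissible noise, such that:*

1. *Any algorithm using $\mathrm{VSTAT}(n)$ that achieves $\rho(\hat\theta,\theta)\le\gamma$ with probability at least $1/2$ under every $\mathbb P_u$ makes at least $\exp(p^{c_\eta})$ queries.*
2. *For uniformly random $u$, the likelihood ratio of degree $p^{c_\eta}$ against $\mathbb P_0$ has $L^2$ norm $1+o(1)$.*

In terms of the regressors, the computational sample exponent is $(1+o(1))\,\sigma^2/\|\beta_1-\beta_2\|^2$. In contrast, $\psi(s)\lesssim L^{-1/2}$, so Theorem 1 reaches error $\gamma$ from $pe^{C/s}$ samples.

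## 4 Proof Outline

This section describes the arguments and states the lemmas they share. Complete proofs are in the appendix. We rescale so that $\sigma=1$, and we take $N$ larger than a suitable constant.

### 4.1 Notation and Preliminaries

We use two standard facts. First, $e^{t^2/2}Q(t)$ is decreasing and of order $1/(1+t)$ for $t\ge0$. Second, for $\tau\ge0$, the variable $G$ conditioned on $G\ge\tau$ is stochastically smaller than $\tau+|G|$.

With $T=T(\gamma)$ from (2), set
$$
\tau=T/\gamma,\qquad \kappa=\max\{1,1/\gamma\},\qquad r_*(\gamma)=Q(T)/\kappa .
$$

**Lemma 1.** *The function $T$ increases with $\gamma$, and $\tau$ decreases. For $\gamma\ge L^{-1/2}$,*
$$
T\asymp\frac{\sqrt L}{\kappa},\qquad \tau\asymp\sqrt{\frac L{1+\gamma^2}},\qquad r_*(\gamma)\asymp\frac{e^{-T^2/2}}{\sqrt L}\asymp\psi(\gamma^2).
$$

**Lemma 2.** *Suppose $\Sigma_A\succeq\lambda I$ and $\mathbb E[\xi\mid x]=\langle x,h\rangle+f(x)$ on $A$. Then*
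$$
\mathbb E\|\operatorname{Reg}(\xi,A)-h\|^2\le\frac{\mathbb E[f^2\mid A]}{\lambda}+\frac{\mathbb E[\xi^2\|\Sigma_A^{-1}x\|^2\mid A]}{n'\,\mathbb P(A)} .
$$
*If $A=\mathbb R^p$, or $A=\{\langle u,x\rangle\ge t\}$ with $t\ge0$, this is at most a constant times $\mathbb E[f^2\mid A]+\mathbb E[\xi^4\mid A]^{1/2}/(N\mathbb P(A))$.*

### 4.2 Upper Bounds: Proof Outline

The proofs have three steps.

(1) We compute a pilot by checking the fit on all half-spaces at distance $\sqrt L/2$ from the origin.

**Lemma 3.** *If $N\ge C_k$, there is an estimator $(b_1,\dots,b_k)$ such that, with probability at least $0.99$, the Hausdorff distance between $\{b_j\}$ and $\{\beta_j\}$ is at most $C_k/\sqrt L$.*

(2) We regress on a distant region where the pilot separates the components. For general $k$, a set $S$ of margin $\gamma$ gives a region on which we can estimate $\sum_{j\in S}\beta_j$. A spanning family of such sums determines $\theta$.

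(3) An error in the pilot multiplies the bias by a factor that need not be bounded. After one refinement this factor is bounded, so a second refinement gives the stated rate.

### 4.3 Lower Bounds: Proof Outline

Consider two components whose conditional means are $2t$ apart. Each may put mass of order $e^{-t^2/2}$ within about $1/t$ of the midpoint. Exchanging part of this mass moves their means by order $Q(t)$ and leaves the mixture unchanged. Since the exponent depends on the exact constant in (1), we need a criterion that preserves it.

**Lemma 4.** *For each $\vartheta\in(0,1)$ there is $\alpha>0$ with the following property. If $\mathbb Ee=0$ and*
$$
\mathbb Ee^{\lambda e}\le e^{\vartheta\lambda^2/2+\alpha(1+|\lambda|)}+\alpha e^{\lambda^2/2}\quad\text{for all }\lambda,
$$
*then $\mathbb Ee^{\lambda e}\le e^{\lambda^2/2}$ for all $\lambda$.*

**Lemma 5.** *Let $\mu_1\le\dots\le\mu_k$ and $t\ge0$. Let $a\in\mathbb R^k$ satisfy $\sum_ja_j=0$ and $\|a\|_1=1$. Suppose $\mu_{j+1}-\mu_j\le2t$ whenever $a_1+\dots+a_j\ne0$. Then there are laws $P_{j,v}$, for $v\in\mathbb R$, with means $\mu_j+a_jv$, that satisfy (1) after centering. Their mixtures $P_v=\frac1k\sum_jP_{j,v}$ obey*
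$$
D(P_v\|P_0)\le Cv^2\,\mathbf 1\{|v|>c_0Q(t)\}.
$$

We apply Lemma 5 separately at each $x$ and then use Fano's inequality.

### 4.4 Computational Bounds: Proof Outline

Let $U=\langle x,\delta\rangle/\gamma$. The conditional variance of $y$ lies between $sU^2$ and $sU^2+1$, so it reveals the signal where $|U|>1/\gamma$. Conversely, a law close to that of a random sign can serve as the law of $y$ throughout almost all of $|U|<1/\gamma$. A polynomial of degree $m$, weighted by $\varphi$, is essentially confined to $|U|\le\sqrt{2m}$. The critical degree is therefore $m\approx1/(2s)$, and degree $m$ costs $p^{m/2}$ samples.

## 5 Conclusion

Replacing independent noise by conditionally centered noise leaves the rate of linear regression unchanged. In a mixture it produces a continuum of rates indexed by the SNR, and at low SNR a large gap between statistical and computational sample sizes.

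Several questions remain. Our hard instances use noise that depends on both the covariate and the label, and we have not determined the rate when it depends on the covariate alone. We also do not know the smallest SNR at which $O(p)$ samples suffice in polynomial time, or the computational exponent for $k\ge3$.

# Appendix

## A Proof of Theorem 1

The main task is to analyze one step of Algorithm 1.

**Lemma 6.** *Fix $C_0$, and let constants depend on it. Suppose $r:=\|g_0-g\|+\|\delta_0-\delta\|\le C_0/\sqrt L$, $\gamma_0\ge L^{-1/2}$ and $T=T(\gamma_0)\ge2$. With probability at least $0.98$,*
$$
\|g_1-g\|+\|\delta_1-\delta\|\lesssim M\,r_*(\gamma_0),\qquad M:=e^{CTr\sqrt L}.
$$
*If Reg is used in step 1 for all $\gamma_0$, the bound holds with an extra factor $\kappa$.*

In Sections A.1–A.3, the quantities $T,\tau,\kappa,r_*$ are evaluated at $\gamma_0$, and $u=\delta_0/\gamma_0$.

### A.1 Step (1): Bias and Moments

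Let $\varepsilon=1$ if $z=1$ and $\varepsilon=-1$ otherwise. Put $t=\langle x,\delta_0\rangle$ and $D=|\langle x,g-g_0\rangle|+|\langle x,\delta-\delta_0\rangle|$. Then
$$
\tilde y=\varepsilon t+\langle x,g-g_0\rangle+\varepsilon\langle x,\delta-\delta_0\rangle+e .
$$
For $t\ge0$ this gives $|\xi|\le D+|e|$. By (1), $\mathbb E[e^{-\lambda\varepsilon\tilde y}\mid x]\le e^{\lambda^2/2-\lambda t+\lambda D}$ for $\lambda>0$. Take $\lambda=T_j\ge1$, and note that $te^{-\lambda t}$ decreases for $t\ge\lambda$. On $A_j$ we obtain
$$
\mathbb E[(\varepsilon\tilde y)_-\mid x]\le T_j^{-1}e^{-T_j^2/2+T_jD},\qquad t\,\mathbb P(\varepsilon\tilde y\le0\mid x)\le T_j\,e^{-T_j^2/2+T_jD}.
$$
Now use the identities
$$
\xi=(\varepsilon\tilde y-t)+2(\varepsilon\tilde y)_-,\qquad \xi\operatorname{sign}\tilde y=(\tilde y-\varepsilon t)+t(\varepsilon-\operatorname{sign}\tilde y).
$$
By the choice of $T_1$ and $T_2$, they give
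$$
\begin{aligned}
\big|\mathbb E[\xi\mid x]-\langle x,\delta-\delta_0\rangle\big|&\lesssim Q(T)e^{2TD}&&\text{on }A_1,\\
\big|\mathbb E[\xi\operatorname{sign}\tilde y\mid x]-\langle x,g-g_0\rangle\big|&\lesssim Q(T)e^{2TD}&&\text{on }A_2 .
\end{aligned}\tag{3}
$$

Let $\mathbb E_w$ denote expectation when $x$ is conditioned on $A_j$ and then translated by a vector $w\perp u$ with $\|w\|\le2\kappa$. Under a suitable coupling, $D$ is at most $r(T_j/\gamma_0+2\kappa)$ plus the absolute values of three centered Gaussians of variance at most $r^2$. Lemma 1 gives $T_j/\gamma_0+2\kappa\lesssim\sqrt L$ and $Tr\lesssim1$. Hence
$$
\mathbb E_wD^4\lesssim1,\qquad \mathbb E_we^{4TD}\lesssim M^2 . \tag{4}
$$
Since $e^{t^2/2}Q(t)$ decreases, and by (2), we also have
$$
\mathbb P(A_1)\ge e^{1/\gamma_0^2}Q(\tau),\qquad \frac1{NQ(\tau)}=Q(T)^2=\kappa^2r_*^2 . \tag{5}
$$

### A.2 Step (2): The Regression Updates

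By Lemma 2 and (3)–(5), the estimate $\operatorname{Reg}(\xi,A_1)$ of $\delta-\delta_0$ has mean squared error $O(M^2\kappa^2r_*^2)$.

Next consider $g_1$. If $\gamma_0^2\le\sqrt L$, the update is unbiased, with mean squared error $O((1+\gamma_0^2)/N)=O(\sqrt L/N)$. This is $O(r_*^2)$, because (5) and Lemma 1 give
$$
r_*^2\ge \frac{e^{\tau^2/2}}{LN}\ge\frac{e^{c\sqrt L}}{LN}.
$$
If $\gamma_0^2>\sqrt L$, then $\kappa=1$ and $(T_2^2-T^2)/\gamma_0^2\lesssim1$, so $\mathbb P(A_2)\asymp Q(\tau)$. Lemma 2 and (3)–(5) then give mean squared error $O(M^2r_*^2)$.

By Markov's inequality, this proves Lemma 6 with the extra factor $\kappa$. It remains to remove that factor when $\gamma_0<1$.

### A.3 Step (3): The Directional Update

Here $\kappa=1/\gamma_0$. Put $h=\delta-\delta_0$. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $u^\perp$, with $|\mathcal V|\le5^p$. Define
$$
\omega_v(x)=\kappa^{-1}e^{-\kappa^2/2}\sinh(\kappa\langle v,x\rangle)\quad(v\in\mathcal V),\qquad \omega_u=1/\mathbb E[\langle u,x\rangle\mid A_1].
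$$
Then $\mathbb E[\omega_v\,x\mid A_1]=v$ for every $v\in\mathcal V\cup\{u\}$. We have $\kappa\omega_u\le1$, and for $v\in\mathcal V$,
$$
\kappa|\omega_v|\le e^{-\kappa^2/2}\cosh(\kappa\langle v,x\rangle),\qquad \kappa^2e^{-\kappa^2}\omega_v^2\le e^{-2\kappa^2}\cosh(2\kappa\langle v,x\rangle).
$$
The right sides are the averaged likelihood ratios of the translations by $\pm\kappa v$ and by $\pm2\kappa v$. Therefore (3)–(5) show that $W_v=\xi\,\omega_v\mathbf 1_{A_1}/\mathbb P(A_1)$ satisfies
$$
|\mathbb EW_v-\langle v,h\rangle|\lesssim\frac{MQ(T)}\kappa=Mr_*,\qquad \mathbb EW_v^2\lesssim\frac{e^{\kappa^2}}{\kappa^2\,\mathbb P(A_1)}\le Nr_*^2 .
$$

We estimate these means by the median-of-means method [18]. Split the batch into $Cp$ blocks of size of order $N$, and let $\widehat W_v$ be the median of the block averages. By the inequalities of Chebyshev and Hoeffding, $|\widehat W_v-\mathbb EW_v|\lesssim r_*$ except with probability $6^{-p}/100$.

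The directional version of Reg returns a minimizer $\hat h$ of $\max_v|\widehat W_v-\langle v,\hat h\rangle|$. With probability at least $0.99$, we have $|\langle v,\hat h-h\rangle|\lesssim Mr_*$ for all $v\in\mathcal V\cup\{u\}$. Thus $\|\hat h-h\|\lesssim Mr_*$, which completes the proof of Lemma 6.

### A.4 Producing the Error Bound

Split the sample into three batches and apply Lemma 3 to the first. For two pairs of points, a bound on the Hausdorff distance gives a matching with the same bound. After relabeling, we therefore have $(g_0,\delta_0)$ with error at most $C_0/\sqrt L$, where $C_0\ge1$.

Let $C_1$ be a large constant. If $\gamma_0\le C_1/\sqrt L$, output the pilot. In this case $s\lesssim1/L$, so $\psi(s)\asymp L^{-1/2}$ and the bound holds.

Otherwise run Algorithm 1 twice and output $g_2\pm\delta_2$. Write $r_1,r_2$ for the errors after the two steps, and put $\gamma=\|\delta\|$, $\gamma_1=\|\delta_1\|$ and $T_0=T(\gamma_0)$. We can make $T_0$ as large as we wish by increasing $C_1$ and $N$. Lemmas 1 and 6 give
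$$
r_1\sqrt L\le Ce^{CT_0-T_0^2/2}\le1/T_0 .
$$
Thus $\gamma_1\asymp\gamma\asymp\gamma_0$ and $T(\gamma_1)\asymp T(\gamma)\asymp T_0$. The factor $M$ in the second step is then bounded, so $r_2\lesssim e^{-T(\gamma_1)^2/2}/\sqrt L$.

Finally, the monotonicity in Lemma 1 gives $T(\gamma_1)\ge T(\gamma)-r_1\tau(\gamma)$. Since $T(\gamma)\,r_1\tau(\gamma)\lesssim1$, we get $T(\gamma_1)^2\ge T(\gamma)^2-C$. Hence $r_2\lesssim\psi(s)$. The total failure probability is at most $0.05$. ∎

## B Proof of Theorem 2

The regressors are at least $2/R$ apart. So after relabeling, Lemma 3 gives $b_1,\dots,b_k$ with $r:=\max_j\|b_j-\beta_j\|\lesssim L^{-1/2}$. We describe one refinement of such an estimate.

Let $\hat\gamma=\gamma(b_1,\dots,b_k)$. Every margin changes by at most $r$, so $|\hat\gamma-\gamma(\theta)|\le r$. In this section we set
$$
\hat s=\hat\gamma^2,\qquad \tau^2=\frac{2L}{2\hat s+1},\qquad T=\hat\gamma\tau\ge1 .
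$$
Then $e^{-T^2}=e^{\tau^2/2}/N=N^{-2\hat s/(2\hat s+1)}$.

Choose $k$ sets with linearly independent indicators and with margin at least $\hat\gamma$ for $(b_j)$. Fix one of them, $S$. There are a unit vector $u\in V:=\operatorname{span}(b_j)$ and a bounded number $\mu$ such that $\langle u,b_j\rangle\ge\mu+\hat\gamma$ for $j\in S$, and $\langle u,b_j\rangle\le\mu-\hat\gamma$ for $j\notin S$.

Fix an orthonormal basis of $V$. Let $A$ be the set of $x$ for which every coordinate of $x-\tau u$ along this basis lies in $[-1/L,1/L]$. The Gaussian density varies by a bounded factor on this cube. Hence
$$
\mathbb P(A)\gtrsim L^{-k}e^{-\tau^2/2},\qquad \Sigma_A\succeq\operatorname{Cov}(x\mid A)\succeq cL^{-2}I .
$$

Put $\xi=k(y-\tau\mu)_++|S|\tau\mu$ and $D=\max_j|\langle x,\beta_j-b_j\rangle|+C/L$. On $A$, the number $\langle x,\beta_j\rangle-\tau\mu$ is at least $T-D$ for $j\in S$, and at most $-T+D$ otherwise. Using $w_+\le e^{Tw}$ and (1), we find
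$$
\mathbb E[\xi\mid x]=\Big\langle x,\sum_{j\in S}\beta_j\Big\rangle+f(x),\qquad 0\le f\le ke^{-T^2/2+TD}.
$$
It follows that $\mathbb E[f^2\mid A]\lesssim e^{-T^2+CLr}$. Also $\mathbb E[\xi^2\|\Sigma_A^{-1}x\|^2\mid A]\lesssim pL^6$.

Apply Lemma 2 to each of the $k$ sets, and invert the $0/1$ matrix of their indicators. Since $|\hat s-s|\lesssim r$, with probability at least $0.99$ the new error is at most
$$
L^Ce^{CLr}N^{-s/(2s+1)} .
$$
In the first refinement $Lr\lesssim\sqrt L$, so the new error is below $1/L$. In the second $Lr\le1$, which gives the theorem. ∎

## C Proof of Theorem 3

Write $\theta^0=(\beta_j)$ and $\gamma=\gamma(\theta^0)$. The indicators of the sets of margin greater than $\gamma$ do not span $\mathbb R^k$. This family of sets is closed under complements, so its span contains the all-ones vector unless the family is empty. In either case, there is a vector $a$ with $\|a\|_1=1$ and $\sum_ja_j=0$ that is orthogonal to all these indicators.

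Let $W$ be the span of the differences $\beta_j-\beta_l$, and let $d=\dim W^\perp\ge p/k$. For $h\in W^\perp$ with $\|h\|\le r$, put $\theta_h=(\beta_j+a_jh)_j$. Projecting onto $W$ shows that no margin decreases, so $\theta_h\in\Theta(\theta^0,r)$. It also shows that
$$
\rho(\theta_h,\theta_{h'})\ge\min\{\|h-h'\|,2\gamma\}.
$$
In both parts of the theorem, $r\le L^{-1/2}\le\gamma$ when the constant is small.

Given $x$, sort the numbers $\langle x,\beta_j\rangle$, breaking ties by index. Let $\chi$ be the norm of the projection of $x$ onto $W$. Suppose an initial segment $S$ of this order has $\sum_{j\in S}a_j\ne0$. Then its margin is at most $\gamma$. Evaluating $\langle x,\cdot\rangle$ at the closest points of the two convex hulls shows that the gap following $S$ is at most $2\gamma\chi$.

We may therefore apply Lemma 5 with $t=\gamma\chi$ and $v=\langle x,h\rangle$. This defines models $\mathbb P_h$ with parameters $\theta_h$ and admissible noise. Since $\langle x,h\rangle$ is independent of $\chi$,
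$$
D(\mathbb P_h\|\mathbb P_0)\le Cr^2\,\mathbb E\big[G^2\,\mathbf 1\{r|G|>c_0Q(\gamma\chi)\}\big], \tag{6}
$$
where $G$ is independent of $\chi$.

The ball of radius $r$ in $W^\perp$ contains $64^d$ points at mutual distance at least $r/64$. If (6) is at most $\log2/(kN)$, the mutual information for this packing is at most $d\log2$. Fano's inequality then gives an error probability of at least $1-(d+1)/(6d)\ge2/3$. It remains to bound (6).

### C.1 Part 1 of the Theorem

Here $\chi$ is the absolute value of a standard Gaussian. By Lemma 1 we may take $r=cQ(T)/\kappa$. Put $m=1+1/s$ and $R(t)=e^{t^2/2}Q(t)$, and consider
$$
F(t)=\frac{Q(t/\gamma)}{Q(t)^m}=e^{t^2/2}\cdot R(t)^{-1/s}\cdot\frac{R(t/\gamma)}{R(t)} .
$$
The first two factors increase with $t$. The third is of order $(1+t)/(1+t/\gamma)$, which increases if $\gamma\ge1$ and lies in $[\gamma,1]$ otherwise. Hence $F(t)\lesssim\kappa F(T)$ for $0\le t\le T$.

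It follows that, for all $v>0$,
$$
\mathbb P\big(Q(\gamma\chi)<vQ(T)\big)\lesssim(1+\kappa v^m)\,Q(\tau).
$$
For $v\le1$ this is immediate. For $v>1$, let $t\in[0,T]$ be the smallest number with $Q(t)\le vQ(T)$. The probability is then at most $2Q(t/\gamma)=2F(t)Q(t)^m\lesssim\kappa v^mQ(\tau)$.

Apply this bound with $v=c|G|/(c_0\kappa)$. Since $m+2\le4\kappa^2$, we have $\mathbb E|G|^{m+2}\le(2\kappa)^{m+2}$. Since also $\kappa^2\le m$,
$$
\mathbb E[G^2\kappa v^m]\le4\kappa^3(2c/c_0)^m\lesssim1\qquad\text{when }c\le c_0/4 .
$$
So (6) is $O(r^2Q(\tau))$, which is $O(c^2/N)$ by (2). A small $c$ completes the proof.

### C.2 Part 2 of the Theorem

Let constants depend on $k$, and set $\tau^2=2L/(2s+1)$. Then $Q(\gamma\tau)\gtrsim L^{-1/2}N^{-s/(2s+1)}$. For small $c_k$, the event in (6) forces $\chi>\tau$ or $|G|>2\sqrt L$. We have
$$
\mathbb P(\chi>\tau)\lesssim L^{k/2}N^{-1/(2s+1)},\qquad \mathbb E[G^2\mathbf 1\{|G|>2\sqrt L\}]\lesssim1/N .
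$$
Hence (6) is $O(c_k^2/N)$, as required. ∎

## D Proof of Theorem 4

It suffices to find, in polynomial time and with probability $0.96$, a pilot with error $O(L^{-1/2})$. We then proceed as in Appendix A.4, using Reg throughout, because $\kappa$ is now bounded. Each step below uses a fresh batch. Each of the four random events fails with probability at most $0.01$ when the constants are chosen suitably.

### D.1 Step (1): A Nonzero Hermite Coefficient

Let $g_0=\operatorname{Reg}(y,\mathbb R^p)$, so that $w=g-g_0$ has norm $O(N^{-1/2})$. Put $\tilde y=y-\langle x,g_0\rangle$, $u_*=\delta/\|\delta\|$ and $U=\langle u_*,x\rangle$. Then
$$
\mathbb E[\tilde y^2\mid x]=sU^2+\langle x,w\rangle^2+\mathbb E[e^2\mid x].
$$
Let $q$ attain $\lambda_l$. We may take $q$ even or odd, since multiplication by $G^2$ preserves parity. We get
$$
\mathbb E[\tilde y^2(q(U)^2-1)]\ge s(\lambda_l-1)-\|w\|^2-1\gtrsim1 .
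$$
The fourth moment of $\tilde y$ is bounded, and so are all higher ones. The same bound therefore holds with $Y=\min\{\tilde y^2,K\}$ in place of $\tilde y^2$, for a large constant $K$.

Let $h_j$ be the orthonormal Hermite polynomials. The polynomial $q^2-1$ is a combination of $h_2,h_4,\dots,h_{2l}$. So there is a constant $c_1>0$ such that
$$
|\mathbb E[Yh_{2j}(U)]|\ge4c_1\quad\text{for some }1\le j\le l. \tag{7}
$$

### D.2 Step (2): A Correlated Direction

Let $H_{2j}(x)$ be the normalized Hermite tensor. It satisfies $\langle H_{2j}(x),v^{\otimes2j}\rangle=h_{2j}(\langle v,x\rangle)$ for unit $v$, and $\mathbb E\langle H_{2j},Z\rangle^2\le\|Z\|_F^2$ for all tensors $Z$. View it as a symmetric $p^j\times p^j$ matrix. Then $B_j=\mathbb E[YH_{2j}]$ has $\|B_j\|_F\le K$. We also have $\|\mathbb EH_{2j}^2\|\le p^j$ and $\|H_{2j}(x)\|\lesssim(p+\|x\|^2)^j$.

For independent centered symmetric $d\times d$ matrices, [21] gives
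$$
\mathbb E\Big\|\sum_iZ_i\Big\|\lesssim\Big(\log(2d)\,\Big\|\sum_i\mathbb EZ_i^2\Big\|\Big)^{1/2}+\log(2d)\Big(\mathbb E\max_i\|Z_i\|^2\Big)^{1/2}.
$$
The empirical version $\hat B_j$ of $B_j$ therefore satisfies
$$
\mathbb E\|\hat B_j-B_j\|\lesssim\sqrt{\frac{p^j\log(2p)}n}+\frac{(p+\log n)^j\log(2p)}n .
$$
For $j=1$, Bernstein's inequality on a net of the sphere gives the bound $O(N^{-1/2})$ instead. Under our assumption on $n$, we may thus suppose that $\|\hat B_j-B_j\|\le c_1$ for all $j\le l$.

Let $\tilde B_j$ keep the eigenvalues of $\hat B_j$ of modulus above $2c_1$. By Weyl's inequality there are at most $K^2/c_1^2$ of them. So $\|\tilde B_j\|_F\lesssim1$ and $\|\tilde B_j-B_j\|\le3c_1$. By (7), $|\langle\tilde B_j,u_*^{\otimes2j}\rangle|\ge c_1$ for some $j$.

Reshape each $\tilde B_j$ to have $p$ rows, and place the results side by side in a matrix $B$. Then $\|B\|_F\lesssim1$ and $\|B^\top u_*\|\ge c_1$. Multiply $B$ by a standard Gaussian vector and normalize the result. This gives a unit vector $u$ with $|\langle u,u_*\rangle|\gtrsim1$. After relabeling the components, $\langle u,\delta\rangle\gtrsim1$.

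### D.3 Step (3): The Pilot and the Exponent

Let $A=\{\langle u,x\rangle\ge\sqrt L/2\}$, so that $\mathbb P(A)\ge N^{-1/4}$. As in Appendix A.1, now with $\lambda=1$,
$$
\mathbb E\big[|\tilde y|\,\big|\,x\big]=\langle x,\delta\rangle+f,\qquad 0\le f\le2e^{1/2-\langle x,\delta\rangle+|\langle x,w\rangle|}.
$$
Thus $\mathbb E[f^2\mid A]\lesssim e^{-c\sqrt L}$. By Lemma 2, $\delta_0=\operatorname{Reg}(|\tilde y|,A)$ has mean squared error $O(e^{-c\sqrt L}+LN^{-3/4})=O(1/L)$. The pair $(g_0,\delta_0)$ is the required pilot.

Finally, $\lambda_1=3$, so $l(s_0)=1$ for $s_0>1/2$. For large $l$, take $m=\lfloor\sqrt l\rfloor$ and $q=m^{-1/2}\sum_{l-m<j\le l}h_j$. The recurrence $th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives
$$
\lambda_l\ge\big(\mathbb E[Gq(G)^2]\big)^2\ge4(1-1/m)^2(l-m)=(4-o(1))\,l .
$$
This proves the bound on $l(s_0)$. ∎

## E Proof of Theorem 5

Put $\eta'=\eta/3$ and $t_1=\sqrt{1-\eta'}$. Fix numbers $t_1<t_0<\mu<1$, and set
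$$
\omega^2=\frac{1-\mu^2}2,\qquad m=\Big\lfloor\frac{t_1^2}{2s}\Big\rfloor,\qquad I=[-t_0/\gamma,\ t_0/\gamma].
$$
Constants may depend on $\eta$. Let $\nu_\pm=N(\pm\mu,\omega^2)$ and $\nu=(\nu_++\nu_-)/2$. Under $\mathbb P_0$, let $y\sim\nu$ independently of $x$. This noise is admissible, because $\mu^2+\omega^2<1$.

Under $\mathbb P_u$, the law of $y$ given $x$ will have density $\Lambda(U,y)$ with respect to $\nu$, where $U=\langle u,x\rangle$. We use the following form of the Mhaskar–Saff inequality [19].

**Lemma 7.** *Let $q$ have degree at most $m$, where $m\ge1$, and let $a=\sqrt{2m}$. For $|v|\ge a$,*
$$
|q(v)|\varphi(v)\le Cm^3e^{-(|v|-a)^2/2}\int_{-a}^a|q|\varphi .
$$

### E.1 Step (1): Matching Moments

For $U\notin I$, let the noise be $N(0,\omega^2/2)$. Comparing Gaussian densities gives $\Lambda(U,y)\le Ce^{sU^2/\omega^2}$ there.

Since $a\le t_1/\gamma$, we have $|v|-a\ge(1-t_1/t_0)|v|$ outside $I$. For small $s$, Lemma 7 therefore yields
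$$
\int_{I^c}|\Lambda(v,y)-1|\,|q(v)|\varphi(v)\,dv\le e^{-c/s}\int_I|q|\varphi \tag{8}
$$
for all $y$ and all $q$ of degree at most $m$.

Give these polynomials the norm $\int_I|q|\varphi$. By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $q_0,\dots,q_m$ of unit vectors and functions $f_0,\dots,f_m:I\to[-1,1]$ with $\int_If_iq_j\varphi=\mathbf 1\{i=j\}$. For $U\in I$, define
$$
\Lambda(U,y)=1-\sum_{j=0}^mf_j(U)\int_{I^c}(\Lambda(v,y)-1)\,q_j(v)\varphi(v)\,dv .
$$
This function is even in $y$ and has $\nu$-integral one. By (8), $|\Lambda-1|\le\alpha:=(m+1)e^{-c/s}$ on $I$, and $\alpha\to0$ as $s\to0$. By construction,
$$
\int_{\mathbb R}(\Lambda(v,y)-1)\,q(v)\varphi(v)\,dv=0\qquad\text{whenever }\deg q\le m. \tag{9}
$$

### E.2 Step (2): Splitting into Two Components

Fix $U\in I$. By evenness, $\int\Lambda\,d\nu_\pm=1$ and $\int y\Lambda\,d\nu_\pm=\pm\mu'$, where $\mu'=\mu+O(\alpha)$. For small $s$, the number $b=\gamma U/\mu'$ lies in $[-1,1]$. Give the component with sign $\varepsilon$ the law
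$$
\Lambda(U,\cdot)\Big(\frac{1+\varepsilon b}2\,\nu_++\frac{1-\varepsilon b}2\,\nu_-\Big).
$$
Its mean is $\varepsilon\gamma U$, and the two laws average to $\Lambda(U,\cdot)\nu$. By Hoeffding's lemma, its centered moment generating function is at most
$$
(1+\alpha)\exp\big((\mu^2+\omega^2)\lambda^2/2+C\alpha|\lambda|\big).
$$
Lemma 4 shows that the noise is admissible for small $s$.

### E.3 Step (3): The Two Lower Bounds

The rest follows the standard arguments of [9, 10, 15]. For small $s$, the function $\Lambda$ is square integrable. By (9), $\Lambda-1=\sum_{j>m}h_j(U)\zeta_j(y)$, with $K:=\sum_j\|\zeta_j\|_{L^2(\nu)}^2$ finite and independent of $p$. Write $\Lambda_u=d\mathbb P_u/d\mathbb P_0$. Then
$$
\big|\mathbb E_0[(\Lambda_u-1)(\Lambda_v-1)]\big|=\Big|\sum_{j>m}\|\zeta_j\|^2\langle u,v\rangle^j\Big|\le K|\langle u,v\rangle|^{m+1}. \tag{10}
$$
Put $\varrho=p^{-(1-\eta')/2}$. Since $m+1>(1-\eta')/(2s)$, the assumption on $n$ gives $nK\varrho^{m+1}\to0$.

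**Part 1.** A random choice gives $\lfloor\exp(p^{\eta'}/8)\rfloor$ unit vectors with pairwise inner products at most $\varrho$ in absolute value. Let the oracle answer a query $\phi$ with $\mathbb E_0\phi$ whenever this is a valid answer. If it is invalid under $\mathbb P_u$, the definition of VSTAT gives
$$
\operatorname{Var}_0\phi\le\mathbb E_u\phi\,(1-\mathbb E_u\phi)+|\mathbb E_u\phi-\mathbb E_0\phi|<2n(\mathbb E_u\phi-\mathbb E_0\phi)^2 .
$$
Suppose this happens for $J$ of the vectors. With suitable signs, Cauchy–Schwarz and (10) give
$$
\frac{J^2}{2n}\le\mathbb E_0\Big(\sum_u\pm(\Lambda_u-1)\Big)^2\le KJ+KJ^2\varrho^{m+1}.
$$
Hence $J\le4nK$ for large $p$.

Fix the algorithm's randomness. Each query separates at most $4nK$ vectors from the run under $\mathbb P_0$, and all remaining vectors lead to the same output. That output is accurate for at most one of them, since the parameters are more than $2\gamma$ apart. Success with probability $1/2$ therefore requires at least $c\exp(p^{\eta'}/8)/(nK)$ queries.

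**Part 2.** Let $D=p^{\eta'}$. Project onto the larger space of functions that have degree at most $D$ in the covariates and are arbitrary in the responses. For independent uniform $u,v$, we have $\mathbb E|\langle u,v\rangle|^d\le(d/p)^{d/2}$ for $d\ge2$. Group the Hermite terms by the number $i$ of samples that carry a nonzero degree. The squared norm of the projection is then at most
$$
1+\sum_{1\le i\le D/(m+1)}\binom niK^i\,\mathbb E|\langle u,v\rangle|^{i(m+1)}\le1+\sum_{i\ge1}(nK\varrho^{m+1})^i=1+o(1).
$$
Both parts hold with $c_\eta=\eta'/2$. ∎

## F Proofs of Technical Lemmas

### F.1 Proof of Lemma 1

Equation (2) has a unique positive solution when $N>8$. As $\gamma$ grows, $T$ grows. Then $Q(\tau)=1/(NQ(T)^2)$ grows, so $\tau$ falls.

Put $s=\gamma^2$. From $Q(t)\le e^{-t^2/2}$ we get $T^2+\tau^2/2\le L$. Taking logarithms in (2) gives
$$
\frac{T^2}2=\frac s{2s+1}\Big(L-\log\big((1+T)^2(1+\tau)\big)+O(1)\Big). \tag{11}
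$$
The logarithm on the right is $O(\log L)$, which proves the estimates for $T$ and $\tau$. In particular $T\gtrsim1$, so $r_*\asymp e^{-T^2/2}/(\kappa T)\asymp e^{-T^2/2}/\sqrt L$. Substituting the estimates for $T$ and $\tau$ in (11), and using $\kappa^{2s/(2s+1)}\asymp1$, gives $r_*\asymp\psi(s)$. ∎

### F.2 Proof of Lemma 2

The estimator has mean $h+\Sigma_A^{-1}\mathbb E[fx\mid A]$. By Bessel's inequality, $\|\Sigma_A^{-1/2}\mathbb E[fx\mid A]\|^2\le\mathbb E[f^2\mid A]$. This bounds the squared bias, and the second term in the lemma bounds the variance.

For a half-space with unit normal $u$, the matrix $\Sigma_A$ is the identity on $u^\perp$. Its eigenvalue along $u$ is at least $\max\{1,t^2\}$. Hence $\mathbb E[\|\Sigma_A^{-1}x\|^4\mid A]\lesssim p^2$, and Cauchy–Schwarz gives the last claim. The case $A=\mathbb R^p$ is the same. ∎

### F.3 Proof of Lemma 3

Let $K=\sqrt{2\log(16k)}$, so that $\mathbb P(|e|>K\mid x,z)\le1/(8k)$. Put $\tau_0=\sqrt L/2$, $H_u=\{\langle u,x\rangle\ge\tau_0\}$ and $P=Q(\tau_0)\ge N^{-1/4}$. For a candidate $(b_l)$, let $E_l=\{|y-\langle x,b_l\rangle|\le K\}$. Output any candidate such that, for all unit vectors $u$,
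$$
\mathbb P_n\Big(H_u\setminus\bigcup_lE_l\Big)\le\frac P{4k},\qquad \min_l\mathbb P_n(H_u\cap E_l)\ge\frac P{2k}.
$$
Here $\mathbb P_n$ is the empirical measure. If there is no such candidate, output zero.

These events are Boolean combinations of at most $2k+1$ half-spaces in $\mathbb R^{p+1}$, so they form a class of VC dimension $O_k(p)$. For VC dimension $d$, one has $\mathbb E\sup|\mathbb P_n-\mathbb P|\lesssim\sqrt{d/n}$ [22]. With probability $0.99$, all deviations are therefore at most $C_kN^{-1/2}\le P/(16k)$. On this event the true parameter passes the test. Moreover, every candidate that passes satisfies
$$
\mathbb P\Big(\bigcap_lE_l^c\ \Big|\ H_u\Big)\le\frac5{16k},\qquad \mathbb P(E_l\mid H_u)\ge\frac7{16k}. \tag{12}
$$

Let $w_1,\dots,w_k$ be any vectors of norm at least $4kK/\tau_0$. As in Bang's plank argument, choose signs that maximize the norm of $\sum_l\pm w_l/\|w_l\|$. The direction $u$ of this sum satisfies $|\langle u,w_l\rangle|\ge\|w_l\|/k$ for all $l$. Hence
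$$
\mathbb P\Big(\min_l|\langle x,w_l\rangle|\le2K\ \Big|\ H_u\Big)\le kQ\Big(\frac{\tau_0}{2k}\Big)\le\frac1{8k}.
$$

Suppose some $\beta_j$ is at distance at least $4kK/\tau_0$ from every $b_l$. Taking $w_l=\beta_j-b_l$ makes the first probability in (12) at least $3/(4k)$. Suppose instead that some $b_l$ is that far from every $\beta_j$. Taking $w_j=\beta_j-b_l$ makes the second probability at most $1/(4k)$. Both cases contradict (12). ∎

### F.4 Proof of Lemma 4

For $\alpha\le1$, the hypothesis bounds $\mathbb Ee^{2|e|}$ by a numerical constant. Hence
$$
\big|\mathbb Ee^{\lambda e}-1-\lambda^2\,\mathbb E[e^2]/2\big|\le C|\lambda|^3\qquad\text{for }|\lambda|\le1 .
$$
Evaluate the hypothesis at a small fixed $\lambda$, and then take $\alpha$ small. This gives $\mathbb E[e^2]\le(1+\vartheta)/2$. The conclusion follows for $|\lambda|\le\lambda_0$, where $\lambda_0>0$ depends only on $\vartheta$.

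For $|\lambda|\ge\lambda_0$ and $\alpha<1-\vartheta$, the hypothesis gives
$$
e^{-\lambda^2/2}\,\mathbb Ee^{\lambda e}\le e^{-(1-\vartheta-\alpha)\lambda_0^2/2+2\alpha}+\alpha .
$$
This is at most one when $\alpha$ is small. ∎

### F.5 Proof of Lemma 5

Put $\bar a_j=a_1+\dots+a_j$, $\ell=1/(2+2t)$ and $q=c_1e^{-t^2/2}$, where $c_1$ is small. For each $j$ with $\bar a_j\ne0$, let
$$
V_j^\pm=N\Big(\frac{\mu_j+\mu_{j+1}}2\pm\ell,\ \ell^2\Big).
$$

**Case 1: $|v|\le q\ell$.** Each such $j$ contributes the measure
$$
\Big(q+\frac{\bar a_jv}{2\ell}\Big)V_j^++\Big(q-\frac{\bar a_jv}{2\ell}\Big)V_j^-
$$
to $P_{j,v}$. It contributes the same measure, with the two weights exchanged, to $P_{j+1,v}$. The remaining mass of $P_{j,v}$, which is at least $1-4q$, is placed on $N(\mu_j',1/4)$. The center $\mu_j'$ does not depend on $v$ and is chosen so that $P_{j,0}$ has mean $\mu_j$. Thus $|\mu_j'-\mu_j|\le4qt/(1-4q)\lesssim c_1$.

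The mean of $P_{j,v}$ is $\mu_j+(\bar a_j-\bar a_{j-1})v=\mu_j+a_jv$. The changes cancel in the mixture, so $P_v=P_0$.

After centering, the main Gaussian contributes at most $e^{\lambda^2/8+Cc_1|\lambda|}$ to the moment generating function. The other pieces contribute at most
$$
4q\,e^{|\lambda|(t+2\ell)+\lambda^2\ell^2/2}\le4q\exp\Big(\frac{\lambda^2}2+\frac{(t+2\ell)^2}{2(1-\ell^2)}\Big)\lesssim c_1e^{\lambda^2/2},
$$
because $(t+2\ell)^2/(1-\ell^2)\le t^2+C$. Lemma 4 gives (1) when $c_1$ is small.

**Case 2: $|v|>q\ell$.** Let $P_{j,v}$ be $P_{j,0}$ translated by $a_jv$. Joint convexity of the divergence, applied to the Gaussian pieces, gives
$$
D(P_v\|P_0)\le(2+2q/\ell^2)\,v^2\lesssim v^2 .
$$
Since $q\ell\ge c_0Q(t)$ for a numerical $c_0>0$, the lemma follows. ∎

### F.6 Proof of Lemma 7

On $\mathbb C\setminus[-a,a]$, let $w=\sqrt{z^2-a^2}$ be the branch with $w\sim z$ at infinity. The function
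$$
F(z)=q(z)\,e^{(zw-z^2)/2}\Big(\frac a{z+w}\Big)^m
$$
is analytic there and bounded at infinity. Its boundary modulus on $[-a,a]$ is $|q(z)|e^{-z^2/2}$. For real $v\ge a$, since $m=a^2/2$,
$$
\frac{vw}2-m\log\frac{v+w}a=\int_a^v\sqrt{t^2-a^2}\,dt\ge\frac{(v-a)^2}2 .
$$
The maximum principle and symmetry give $|q(v)|\varphi(v)\le e^{-(|v|-a)^2/2}\max_{[-a,a]}|q|\varphi$ for $|v|\ge a$.

Take an interval $J\subset[-a,a]$ of length $1/a$ that contains the maximizer. On $J$, the density $\varphi$ varies by a bounded factor. Expanding in Legendre polynomials gives $\max_J|q|\le a(m+1)^2\int_J|q|$, which finishes the proof. ∎
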